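# The critical degree for structure recovery in additive models with collinear predictors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study which polynomial degrees in an additive model can be recovered when the only restriction on the correlation matrix is a bound $\rho<1$ on the absolute pairwise correlations, so that exact collinearity is allowed. Suppose that $s$ predictors are active, the components are continuous, and the design is supported on the closure of a connected open subset of a linear space. Then the structure is identified from a critical degree upwards, and for fixed $\rho$ the worst-case critical degree is of exact order $\log s$.

For Gaussian errors, polynomial components of bounded degree, and predictors that are linear combinations of independent log-concave variables, we give a polynomial-time procedure and find exact detection thresholds. If the total effect size is at most $R$, the threshold at degree $k$ is $2R/\{1+T_k(1/\rho)\}$, with $T_k$ the Chebyshev polynomial, when the dimension $D$ is large but below the sample size $n$ by a power of $\log n$. It becomes $2R/(1+\rho^{-k})$ when $D/n\to\infty$ and $\log D=n^{o(1)}$.

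For Gaussian designs with $D/n\to\infty$ and $\log D=o(n)$, we characterize the square-integrable components that can be selected under a bound on total effect size. In sparse Gaussian models smoothness makes selection harder: with $\rho$ fixed and $2s\le D\le s^2$, the worst-case sample size is polynomial in $s$ for absolute-value components and superpolynomial for sine components.

**Keywords**

Additive model; Chebyshev polynomial; Concurvity; Identifiability; Minimax separation; Phase transition; Variable selection

## 1. Introduction

Exact linear relations among predictors are common. Age, period and birth cohort satisfy one, and a list of log-ratios satisfies many. The diabetes data analysed by Wu & Stefanski (2015) contain cholesterol, high density lipoprotein and their ratio, which are exactly collinear on the logarithmic scale. In such designs it can be impossible to say which predictors have linear effects. Curvature may nevertheless be identified, as Holford (1983) observed for age, period and cohort.

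Methods for separating linear from nonlinear effects were developed by Zhang et al. (2011) and Huang et al. (2012). Wu & Stefanski (2015) refined this distinction into a hierarchy of polynomial degrees, and posed the extension to diverging dimension as a problem. Their conditions on the design involve only one or two predictors at a time. Such conditions do not identify the bottom of the hierarchy. For example, let $(X_1,X_2)$ be uniform on the hexagon $\{|x_1|,|x_2|,|x_1+x_2|\le1\}$ and put $X_3=X_1+X_2$. Their conditions hold, yet the regression functions $X_1+X_2$ and $X_3$ coincide and have different active sets. This raises the question of where in the hierarchy recovery becomes possible under pairwise conditions alone.

Existing high-dimensional theory excludes the difficulty. Results on selection and structure identification assume lower bounds on eigenvalues (Ravikumar et al., 2009; Huang et al., 2010; Wahl, 2014; Lian et al., 2015). Screening assumes that each active predictor has a visible marginal effect (Fan et al., 2011). For Gaussian copulas, Guo & Zhang (2022) showed that the smallest nonlinear eigenvalue equals the linear one, which can be zero here. Jiang et al. (2010) treated highly correlated predictors through a working model, and Ferrere et al. (2026) studied minimax estimation under unknown dependent designs.

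We observe $n$ independent copies of $(X,Y)$, where

$$Y=\sum_{d=1}^D m_d(X_d)+\varepsilon,\qquad E\{m_d(X_d)\}=0,\tag{1}$$

and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. Except in §6, the predictors have mean zero and variance one, and their correlations satisfy

$$|\rho_{de}|\le\rho\quad(d\ne e),\qquad 0<\rho<1.\tag{2}$$

The correlation matrix is unknown and may have any rank. Let $\Pi_k$ denote the polynomials of degree at most $k$. As in Wu & Stefanski (2015), $\mathscr A_k$ is the set of predictors whose components have degree exactly $k$, and $\mathscr B_k=\{d:m_d\notin\Pi_k\}$.

We show that recovery is possible from the top of the hierarchy down to a critical degree. Section 2 locates that degree. Sections 3 and 4 give a procedure and exact thresholds for polynomial components, and §§5 and 6 treat general components.

Several ingredients have earlier sources. A linear relation among $N$ ridge functions with distinct directions forces them to be polynomials of degree at most $N-2$ (Diaconis & Shahshahani, 1984; Buhmann & Pinkus, 1999; see also Khatri & Rao, 1968). Under (2) we replace this bound by one of order $\log N$. The decorrelation of tensor powers has been used in learning neural networks (Awasthi et al., 2021). Our use of an extremal polynomial of inner products is in the spirit of Delsarte et al. (1977). The weights in §3 adapt the debiasing programme of Javanmard & Montanari (2014).

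## 2. Identification under collinearity

Let $T_k$ be the Chebyshev polynomial, so that $T_k(x)=\cosh(k\operatorname{arcosh}x)\ge x^k$ for $x\ge1$. Call a model $s$-sparse if at most $s$ components are nonzero. The first result needs only Condition A1 in the Appendix: the support of $X$ is the closure of a connected open subset of a linear space.

### Theorem 1

*Let $k\ge1$.*

(a) *Assume (2) and Condition A1. If $2s-1<T_k(1/\rho)$, then two $s$-sparse models with continuous components and the same regression function have components that differ by elements of $\Pi_{k-1}$. In particular, $\mathscr B_{k-1}$ and all $\mathscr A_j$ with $j\ge k$ are identified.*

(b) *There is an absolute constant $c_0$ with the following property. Suppose that*

$$s\ge\min\left[(2k/\rho)^k,\ \{c_0\rho^{-2}\log(e/\rho)\}^k\right].$$

*For any standardized log-concave law, there are at most $2s$ predictors, linear in independent variables with that law and satisfying (2), and disjoint nonempty sets $S,S'$ of size at most $s$, such that*

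$$\sum_{d\in S}p(X_d)=\sum_{d\in S'}p(X_d)\qquad(p\in\Pi_k).$$

Define the critical degree $k^*(s,\rho)$ as the least $k$ for which the conclusion of (a) holds for all designs satisfying (2) and Condition A1. Then

$$\frac{\log s}{\log\{c_0\rho^{-2}\log(e/\rho)\}}<k^*(s,\rho)\le1+\frac{\operatorname{arcosh}(2s-1)}{\operatorname{arcosh}(1/\rho)}.\tag{3}$$

Thus $k^*\asymp\log s$ for fixed $\rho$. If instead $\rho=s^{-a}$, with $a>0$ and $1/a$ not an integer, Theorem 1 gives $k^*=\lceil1/a\rceil$ for all large $s$.

### Remark 1

For $k=1$, part (a) is the coherence bound $s<(1+1/\rho)/2$ of Donoho & Elad (2003). The permitted sparsity grows quickly with the degree. When $\rho=0{\cdot}2$, part (a) identifies the active set for $s\le2$, the set of nonlinear effects for $s\le24$, and the set of effects beyond quadratic for $s\le242$, whatever the value of $D$.

## 3. Automatic structure recovery

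In this section and the next, $X=AU$, where $A$ is unknown and the coordinates of $U$ are independent and log-concave; this is Condition A2. It covers all Gaussian designs, linear factor models with independent log-concave factors and errors, and the simulation designs of Wu & Stefanski (2015). Put

$$\theta_{dk}=E\{m_d^{(k)}(X_d)\}/(k!)^{1/2}.$$

The degree of a nonzero polynomial component is the largest $k$ with $\theta_{dk}\ne0$. Condition A3 states that all components lie in $\Pi_M$ and that

$$\sum_{d=1}^D|\theta_d|\le R,\qquad|\theta_d|^2=\sum_{k=1}^M\theta_{dk}^2.\tag{4}$$

For Gaussian predictors the $\theta_{dk}$ are Hermite coefficients, and $|\theta_d|$ is the standard deviation of $m_d(X_d)$.

The procedure uses $\rho$, $M$, $R$ and $\sigma$, and has two versions. The *monomial* version takes $\tau_k=\rho^k$ and $\Lambda=1$. The *Chebyshev* version takes $\tau_k=1/T_k(1/\rho)$ and $\Lambda=D$. Set

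$$\ell=\log(nD),\qquad\eta=\ell^{2M+1}(\Lambda/n)^{1/2},\qquad t=(R+\sigma)\ell\eta,$$

and, for a polynomial $q$, let $\hat L_{ek}(q)=n^{-1}\sum_iq^{(k)}(X_{ie})/(k!)^{1/2}$.

***Step* 1**

For each predictor $d$ and degree $k\le M$, minimize $\sum_iv_i^2$ over $v\in\mathbb R^n$ and $G_{d1},\ldots,G_{dD}$, subject to $G_{dd}=1$, $|G_{de}|\le\tau_k$ for $e\ne d$, and

$$\Big|\sum_{i=1}^nv_iX_{ie}^j-G_{de}\hat L_{ek}(x^j)\Big|\le\eta\qquad(e=1,\ldots,D;\ j=0,\ldots,M).\tag{5}$$

***Step* 2**

Set $\hat b_{dk}=\sum_iv_iY_i$. For each $k$, collect these values in a vector $\hat b_k$ and the numbers $G_{de}$ in a matrix $G_k$.

***Step* 3**

For a sparse model, let $\hat\theta_{\cdot k}$ minimize $\|z\|_1$ subject to $\|\hat b_k-G_kz\|_\infty\le t$. Working down from $k=M$, assign $d$ to $\hat{\mathscr A}_k$ at the first $k$ for which $|\hat\theta_{dk}|>4t$.

***Step* 3′**

Without sparsity, report instead $\hat{\mathscr C}_k=\{d:|\hat b_{dk}|>\tau_kR+t\}$.

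Every step is a convex quadratic or linear programme of size polynomial in $n$ and $D$. Errors at low degrees do not affect decisions at higher degrees. This matters because the active set, which a search from the bottom would estimate first, may not be identified.

## 4. Theoretical properties

### 4·1. *Sparse models*

### Theorem 2

*Assume (2) and Conditions A2 and A3, and let the model be $s$-sparse. Let $k\le M$ satisfy $4s\le\rho^{-k}$ for the monomial version, or $4s\le T_k(1/\rho)$ for the Chebyshev version. If $n\ge n_0(M)$, then with probability at least $1-1/n$,*

$$\max_{d\le D}\ \max_{k\le j\le M}|\hat\theta_{dj}-\theta_{dj}|\le4t.$$

*On this event $\hat{\mathscr A}_j=\mathscr A_j$ for $j=k,\ldots,M$, provided that $|\theta_{dj}|>8t$ for all such $j$ and all $d\in\mathscr A_j$.*

For the monomial version the required separation is $(R+\sigma)n^{-1/2}$ times a power of $\log(nD)$. It involves no eigenvalue of the design. By Theorem 1(b), the condition $4s\le\rho^{-k}$ cannot be relaxed by more than a factor depending only on $k$.

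### 4·2. *Exact thresholds*

We now drop sparsity and keep (4). Say that degree $k$ is *recoverable at separation* $\delta>0$ if some rule $\hat{\mathscr C}$ satisfies

$$\mathrm{pr}\left[\{d:|\theta_{dk}|\ge\delta\}\subset\hat{\mathscr C}\subset\{d:\theta_{dk}\ne0\}\right]\to1$$

as $n\to\infty$, uniformly over all designs and models satisfying (2) and Conditions A2 and A3.

### Theorem 3

*Fix $1\le k\le M$, $\rho$, $R$, $\sigma$ and $\delta$, and let $D$ depend on $n$.*

(a) *There is a constant $D_0(k,\rho)$ such that, if $D\ge D_0$ and $D\ell^{4M+4}/n\to0$, degree $k$ is recoverable at separation $\delta$ if and only if*

$$\delta>\frac{2R}{1+T_k(1/\rho)}.$$

(b) *If $D/n\to\infty$ and $\log D=n^{o(1)}$, degree $k$ is recoverable at separation $\delta$ if and only if*

$$\delta>\frac{2R}{1+\rho^{-k}}.$$

*Step 3′ attains these thresholds, using the Chebyshev version in (a) and the monomial version in (b). Both impossibility statements hold for any prescribed standardized log-concave law of the coordinates of $U$, even if that law and $A$ are known.*

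### Remark 2

The thresholds agree for $k=1$, so the transition at $D\approx n$ has no counterpart in linear regression. For $k\ge2$ they differ, by a factor tending to $2^{k-1}$ as $\rho\to0$. Between them lie effects that are identified for every $D$ but cannot be detected uniformly once $D/n\to\infty$.

The proofs of Theorems 1–3 are in the Appendix.

## 5. Components beyond polynomials

In this section $X$ is Gaussian and satisfies (2), and the components are arbitrary square-integrable functions. Let $h_j$ be the orthonormal Hermite polynomials and $\|\cdot\|$ the $L_2$ norm under $N(0,1)$. Write $m_d=\sum_{j\ge1}\theta_{dj}h_j$. For $g=\sum_{j\ge1}g_jh_j$, define

$$\|g\|_\rho^2=\sum_{j\ge1}\rho^{-2j}g_j^2\in[0,\infty].$$

Call a nonzero $g$ *selectable* if some rule, with probability tending to one, selects every $d$ with $m_d=g$ and no $d$ with $m_d=0$. The convergence must be uniform over these designs and over all models with $\sum_d\|m_d\|\le R$.

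### Theorem 4

*Fix $\rho$, $R$ and $\sigma$, and suppose that $D/n\to\infty$ and $\log D=o(n)$. For Gaussian designs satisfying (2), $g$ is selectable if and only if*

$$\|g\|+\|g\|_\rho>2R.$$

The criterion can be read in terms of measurement error. We have $\|g\|_\rho<\infty$ exactly when $g(X_d)=E\{\tilde g(X')\mid X_d\}$ for a square-integrable $\tilde g$, where $X'$ is a noisy Gaussian copy of $X_d$ with correlation $\rho$. Many noisy copies can then imitate $g$. Any such $g$ extends to an entire function. Hence components that are not entire, such as splines with a genuine knot or the logistic function, are selectable for every $R$.

Under sparsity, coefficients of high degree can be estimated without a bound on $R$. Estimate $E\{Yh_j(X_d)\}$ and $\rho_{de}$ by medians of means, and truncate the latter to $[-\rho,\rho]$ for $d\ne e$. Apply the linear programme in Step 3, with $G_j$ having unit diagonal and off-diagonal entries $\hat\rho_{de}^{\,j}$.

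### Theorem 5

*Let the design be Gaussian and satisfy (2), and let the model be $s$-sparse. Suppose that $4sj\rho^{j-1}\le1$ and $\max_dE\{Y^2h_j(X_d)^2\}\le V$. There is an absolute constant $C$ such that, if $n\ge\max(2,C\ell)$ and $t=C(V\ell/n)^{1/2}$, then $\max_d|\hat\theta_{dj}-\theta_{dj}|\le4t$ with probability at least $1-1/n$.*

Now suppose that each component is either zero or a fixed centred function $g$, with at most $s$ equal to $g$. Let $n^*(g,s)$ be the least sample size at which the active set can be recovered with probability at least $3/4$, uniformly over such models and over Gaussian designs satisfying (2).

### Corollary 1

*Fix $\rho$ and $\sigma$, and let $s\to\infty$ with $2s\le D\le s^2$.*

(a) *If $g$ is a nonzero polynomial, then $n^*(g,s)=\infty$ for all large $s$.*

(b) *If $g(x)=\sin x$, then $\log n^*(g,s)\asymp\log s\,\log\log s$.*

(c) *If $g(x)=|x|-(2/\pi)^{1/2}$, then $n^*(g,s)=O\{s^2(\log s)^{9/2}\}$, and this is attained in polynomial time.*

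The lower bounds apply to all procedures, regardless of computational cost. They reverse the usual ordering in nonparametric regression, where smoother functions are easier to handle.

## 6. Extension to Gaussian mixture designs

General components can also be treated for some non-Gaussian designs. Let $X=W+Z$, where $Z$ is a standardized Gaussian vector whose correlations satisfy (2), and $W$ is independent of $Z$ with an arbitrary distribution on $[-1,1]^D$. Let $\Delta_k(u)$ be the distance from $u$ to $\Pi_{k-1}$ in $L_2[-1,1]$, and let $\|\cdot\|_X$ be the $L_2$ norm under the law of $X$.

### Proposition 1

*For these designs, any square-integrable $u_1,\ldots,u_D$ satisfy*

$$\Delta_k(u_d)\le5\Big\{\Big\|\sum_eu_e\Big\|_X+\rho^k\sum_{e\ne d}\|u_e\|_X\Big\}\qquad(k\ge1).$$

Suppose that an additive estimator has prediction error $\|\sum_d(\hat m_d-m_d)\|_X\le\xi$, and that $\sum_d\|\hat m_d\|_X$ and $\sum_d\|m_d\|_X$ are at most $R$. Then thresholding $\Delta_k(\hat m_d)$ at $5(\xi+2R\rho^k)$ recovers $\mathscr B_{k-1}$, provided that $\Delta_k(m_d)$ exceeds twice this level on $\mathscr B_{k-1}$. Prediction consistency of norm-constrained estimators does not require eigenvalue conditions (Greenshtein & Ritov, 2004).

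## 7. Discussion

For the designs studied here, collinearity obstructs structure recovery only at low degrees. The hierarchy of Wu & Stefanski (2015) therefore separates the questions that the data can answer from those that they may not.

Some questions remain open. The bounds in (3) do not determine the constant multiplying $\log s$; the ratio of the two constants tends to two as $\rho\to0$. When $D>n$, we do not know whether sparse models can be recovered in polynomial time at the Chebyshev sparsity level. The logarithmic factors and the dependence on $R$ in Theorem 2 have not been optimized, and we have not studied data-driven tuning or numerical performance. Finally, nonlinear relations among predictors can confound nonpolynomial components, and they are outside the scope of Theorem 1.

## Appendix

### Condition A1

The support of $X$ is the closure of a connected, relatively open subset of a linear subspace of $\mathbb R^D$.

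### Condition A2

We have $X=AU$, where $U_1,\ldots,U_r$ are independent with log-concave densities, mean zero and variance one. The number $r$ is arbitrary.

### Condition A3

All components belong to $\Pi_M$, and (4) holds.

We write $a_d$ for the $d$th row of $A$, so that $|a_d|=1$ and $\langle a_d,a_e\rangle=\rho_{de}$. Tensors carry the Frobenius norm. Under Conditions A2 and A3, $C$ denotes a constant depending only on $M$.

We use three published facts.

(F1) Products and linear images of log-concave laws are log-concave. A standardized log-concave law on the line has its density bounded below on a fixed neighbourhood of zero, and each of its moments bounded, by universal constants (Lovász & Vempala, 2007).

(F2) Under a log-concave law in any dimension, a polynomial $p$ of degree at most $j$ satisfies $\|p\|_q\le C_jq^j\|p\|_1$ for $q\ge1$ (Bourgain, 1991; Carbery & Wright, 2001). Consequently $|p|\le eC_jq^j\|p\|_1$ with probability at least $1-e^{-q}$.

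(F3) Suppose that $E|Z-EZ|^{1+a}\le v$ with $0<a\le1$. For $q\ge1$ and $n\ge cq$, a median-of-means estimator of $EZ$ has error at most $cv^{1/(1+a)}(q/n)^{a/(1+a)}$ with probability at least $1-e^{-q}$, where $c$ is absolute (Bubeck et al., 2013).

A set of sign vectors is $k$-wise uniform if, for a uniformly chosen member, any $k$ coordinates are independent and uniform. The next lemma is a standard random-code argument.

### Lemma A1

*Let $k\ge1$, $L\ge2$ and $0<\epsilon<1$. For some $N$ there are disjoint $k$-wise uniform sets $\mathcal C_1,\ldots,\mathcal C_L\subset\{-1,1\}^N$ of equal size such that $|\langle b,b'\rangle|\le\epsilon N$ for all distinct $b,b'$ in their union. For $L=2$, their size is at most $\{c_0\epsilon^{-2}\log(e/\epsilon)\}^k$.*

**Proof.** Put $w=\lceil\log_2L\rceil$, and let $u$ be the least positive integer with $2^u\ge2e(2u+2w+5)/\epsilon^2$. Set $N=\lceil2(ku+w+2)/\epsilon^2\rceil$. Draw a uniform binary matrix $H$ with $N$ rows and $ku+w$ columns.

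For $z\ne0$, the vector $(-1)^{Hz}$ is uniform. By Hoeffding's inequality, the probability that one of these vectors has coordinate sum exceeding $\epsilon N$ in absolute value is at most $2^{ku+w+1}\exp(-N\epsilon^2/2)<1/2$.

The probability that some nonempty set of at most $k$ rows sums to zero on the first $ku$ columns is at most $(eN/k)^k2^{-ku}\le1/2$.

Choose $H$ avoiding both events. Obtain each $\mathcal C_l$ by fixing the last $w$ coordinates of $z$ and letting the others vary. Independence of any $k$ truncated rows gives $k$-wise uniformity. The inner product of the vectors indexed by $z$ and $z'$ is the coordinate sum of $(-1)^{H(z+z')}$, which gives the separation and disjointness. Each set has $2^{ku}$ elements, and $2^u\le c_0\epsilon^{-2}\log(e/\epsilon)$ when $w=1$. ∎

### Proof of Theorem 1

(a) Whitening within the span of the support gives $X=AU$, where $U$ has identity covariance and is supported on the closure of a connected open set $\mathcal U$. Let $u_e$ be the difference between the two $e$th components. By continuity, $\sum_eu_e(\langle a_e,x\rangle)=0$ on $\mathcal U$.

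Suppose first that the $u_e$ are smooth. Fix $x\in\mathcal U$ and put $c_e=u_e^{(k)}(\langle a_e,x\rangle)$. Differentiating $k$ times gives $\sum_ec_ea_e^{\otimes k}=0$. Contract $l$ pairs of indices with each other and the remaining indices with $a_d$. Since $|a_e|=1$,

$$\sum_ec_e\rho_{de}^{k-2l}=0\qquad(0\le2l\le k).$$

The polynomial $T_k$ contains only these powers, so $\sum_ec_eT_k(\rho_{de}/\rho)=0$. As $|T_k|\le1$ on $[-1,1]$,

$$|c_d|\,T_k(1/\rho)\le\sum_{e\ne d}|c_e|.$$

Choose $d$ to maximize $|c_d|$. At most $2s$ of the $c_e$ are nonzero, so the right side is at most $(2s-1)|c_d|$. Hence all the $c_e$ vanish.

For continuous $u_e$, convolve the identity locally with a smooth radial kernel of small support. This replaces each $u_e$ by a univariate mollification, to which the argument applies. Letting the support shrink shows that $u_e^{(k)}=0$ as a distribution on the interval $\{\langle a_e,x\rangle:x\in\mathcal U\}$. Thus $u_e\in\Pi_{k-1}$.

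(b) For the second bound, apply Lemma A1 with $L=2$ and $\epsilon=\rho$. Define $X_b=N^{-1/2}\langle b,U\rangle$ for $b\in\mathcal C_1\cup\mathcal C_2$. Condition (2) holds. For $j\le k$, the average of $X_b^j$ over either set equals its average over all sign vectors, which proves the identity.

For the first bound we use polynomials over a finite field, as in DeVore (2007). Choose a prime $q\in[k/\rho,2k/\rho]$. Let $S$ and $S'$ consist of the polynomials over $\mathbb F_q$ of degree at most $k$ whose coefficient of $x^k$ is 0 and 1, respectively. Each set has $q^k$ members. Put

$$X_f=q^{-1/2}\sum_{x\in\mathbb F_q}U_{x,f(x)}.$$

Distinct polynomials agree at no more than $k$ points, so the correlations are at most $k/q\le\rho$. Over either set, the values of $f$ at any $k$ distinct points are uniformly distributed. Expanding $X_f^j$ for $j\le k$ shows that its sums over $S$ and $S'$ agree. ∎

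The next lemma makes the constants independent of the dimension. For the terms of top degree, a bound of this type is due to Glazer & Mikulincer (2022).

### Lemma A2

*Under Condition A2, every polynomial $p$ on $\mathbb R^r$ of degree at most $M$ satisfies $|E\{\nabla^kp(U)\}|\le C\|p(U)\|_2$ for $1\le k\le M$.*

**Proof.** Let $p=\sum_Ip_I$ be the Hoeffding decomposition. Each $p_I$ is a polynomial of degree at most $M$ in the variables indexed by $I$, and $\|p\|_2^2=\sum_I\|p_I\|_2^2$.

Take a multi-index $\alpha$ with $|\alpha|=k$ and support $I$. If $J$ does not contain $I$, then $\partial^\alpha p_J=0$. If $J$ strictly contains $I$, integration over a variable in $J\setminus I$ gives $E(\partial^\alpha p_J)=0$. Hence $E(\partial^\alpha p)=E(\partial^\alpha p_I)$.

The polynomial $p_I$ involves at most $M$ variables. By (F1), its coefficients are bounded by $C\|p_I\|_2$, and so $|E(\partial^\alpha p_I)|\le C\|p_I\|_2$. At most $k^k$ entries of $\nabla^kp$ correspond to a given $I$. Summing squares completes the proof. ∎

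### Lemma A3

*Assume (2) and Conditions A2 and A3, and let $n\ge n_0(M)$. With probability at least $1-1/n$, all the programmes in Step 1 are feasible and $\|\hat b_k-G_k\theta_{\cdot k}\|_\infty\le t$ for $k=1,\ldots,M$.*

**Proof.** Fix $d$ and $k$. Let $P(z)=z^k$ in the monomial version and $P(z)=T_k(z/\rho)/T_k(1/\rho)$ in the Chebyshev version. Then $P(1)=1$ and $|P|\le\tau_k$ on $[-\rho,\rho]$. We first find a tensor $B$ with

$$\langle B,a_e^{\otimes k}\rangle=P(\rho_{de})\quad(e=1,\ldots,D),\qquad|B|\le C\Lambda^{1/2}.\tag{A1}$$

In the monomial version take $B=a_d^{\otimes k}$. In the Chebyshev version write $P(z)=\sum_lp_lz^{k-2l}$, where $|p_l|\le C$ because $T_k(1/\rho)\ge\rho^{-k}$. Let $H_l$ be the orthogonal projector onto the span of $a_1^{\otimes l},\ldots,a_D^{\otimes l}$, regarded as a tensor of order $2l$. Then $|H_l|\le D^{1/2}$ and $\langle H_l,a_e^{\otimes2l}\rangle=1$. Thus $B=\sum_lp_l\,a_d^{\otimes(k-2l)}\otimes H_l$ satisfies (A1).

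By Lemma A2 and the Riesz representation theorem, there is a polynomial $w$ of degree at most $M$, with $\|w(U)\|_2\le C\Lambda^{1/2}$, such that

$$E\{w(U)p(U)\}=\langle B,E\{\nabla^kp(U)\}\rangle/(k!)^{1/2}$$

for all $p$ of degree at most $M$. Write $L_{ek}(q)=E\{q^{(k)}(X_e)\}/(k!)^{1/2}$. Taking $p(x)=q(\langle a_e,x\rangle)$ gives

$$E\{w(U)q(X_e)\}=P(\rho_{de})L_{ek}(q)\qquad(q\in\Pi_M).\tag{A2}$$

Consider the candidate $v_i=w(U^{(i)})/n$ and $G_{de}=P(\rho_{de})$, where $U^{(i)}$ is the latent vector of observation $i$. By (A2), the expression inside the absolute value in (5) has mean zero. It is a polynomial of degree at most $2M$ in the log-concave vector $(U^{(1)},\ldots,U^{(n)})$, and by (F2) its variance is at most $C\Lambda/n$.

Apply (F2) with $q=3\ell$ to this polynomial, to $\hat L_{ek}(x^j)-L_{ek}(x^j)$ and to $\sum_iv_i^2$. Take a union bound over $d,e,j,k$. Outside an event of probability $CD^2(nD)^{-3}$, and for $n\ge n_0(M)$, the candidate is feasible and

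$$|\hat L_{ek}(x^j)-L_{ek}(x^j)|\le\eta,\qquad\sum_iv_i^2\le C\ell^{2M}\Lambda/n.$$

The optimizer in Step 1 obeys the last bound too, and it depends only on the predictors. A Gaussian tail bound then gives $|\sum_iv_i\varepsilon_i|\le\sigma\eta$ for all $d,k$, outside a further event of probability $CD(nD)^{-3}$.

Write $m_e=\sum_{j=0}^M\beta_{ej}x^j$. The equations $E\{m_e^{(j)}(X_e)\}=(j!)^{1/2}\theta_{ej}$, with $\theta_{e0}=0$, form a triangular system for the $\beta_{ej}$. By (F1), $\sum_j|\beta_{ej}|\le C|\theta_e|$. Therefore (5) gives

$$\Big|\sum_iv_im_e(X_{ie})-G_{de}\theta_{ek}\Big|\le C\eta|\theta_e|.$$

Summing over $e$ and adding the error term yields a bound $C(R+\sigma)\eta$, which is at most $t$ for $n\ge n_0(M)$. ∎

The following is a standard coherence argument; see Lounici (2008).

### Lemma A4

*Let $G$ have unit diagonal and off-diagonal entries bounded by $\tau$ in absolute value. Let $\theta$ have at most $s$ nonzero entries, with $4s\tau\le1$ and $\|b-G\theta\|_\infty\le t$. If $\hat\theta$ minimizes $\|z\|_1$ subject to $\|b-Gz\|_\infty\le t$, then $\|\hat\theta-\theta\|_\infty\le4t$.*

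**Proof.** Put $u=\hat\theta-\theta$. Since $\|\hat\theta\|_1\le\|\theta\|_1$, we have $\|u\|_1\le2s\|u\|_\infty$. Hence $\|u\|_\infty\le\|Gu\|_\infty+\tau\|u\|_1\le2t+\|u\|_\infty/2$. ∎

### Proof of Theorem 2

The sequence $\tau_j$ is decreasing, so $4s\tau_j\le1$ for all $j\ge k$. Lemmas A3 and A4 give the error bound. On the same event, a zero coefficient has an estimate of size at most $4t$, and a coefficient exceeding $8t$ in size has an estimate exceeding $4t$ in size. ∎

### Proof of Theorem 3

Write $K=1/\tau_k$, using the Chebyshev version in (a) and the monomial version in (b). In both cases $t\to0$.

*Sufficiency.* Work on the event of Lemma A3. If $\theta_{dk}=0$, then $|\hat b_{dk}|\le R/K+t$. If $|\theta_{dk}|\ge\delta$, then (4) gives $\sum_{e\ne d}|\theta_{ek}|\le R-\delta$, so

$$|\hat b_{dk}|\ge\delta-(R-\delta)/K-t.$$

This eventually exceeds $R/K+t$ when $\delta>2R/(1+K)$.

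*Necessity: reduction to two models.* Define Appell polynomials by

$$e^{zx}/E(e^{zX_d})=\sum_{j\ge0}\phi_{dj}(x)z^j/(j!)^{1/2}.$$

The component $\phi_{dk}$ has $\theta_{dk}=1$, and all its other coefficients are zero. For $X_d=\langle a_d,U\rangle$, the generating function factorizes over the coordinates of $U$. Hence $\phi_{dk}(X_d)$ is the image of $a_d^{\otimes k}$ under a linear map that does not depend on $d$.

We shall construct a design and numbers $c_e$, for $e\ge2$, with $\sum_{e\ge2}|c_e|=K$, such that

$$Q=\phi_{1k}(X_1)-\sum_{e\ge2}c_e\phi_{ek}(X_e)$$

satisfies $nE(Q^2)\to0$. Put $\lambda=(1+K)/(2K)$ and consider the two models

$$m_1=0,\quad m_e=\lambda\delta c_e\phi_{ek};\qquad\qquad m_1=\delta\phi_{1k},\quad m_e=-(1-\lambda)\delta c_e\phi_{ek}.$$

In each, $\sum_d|\theta_d|=\delta(1+K)/2$, which is at most $R$ when $\delta\le2R/(1+K)$. The Kullback–Leibler divergence between the two samples is $n\delta^2E(Q^2)/(2\sigma^2)\to0$. No rule can therefore classify predictor 1 consistently under both.

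*Construction for (a).* Let $z_l=\rho\cos(l\pi/k)$ for $l=0,\ldots,k$. Let $\omega_l$ be the Lagrange weights satisfying $p(1)=\sum_l\omega_lp(z_l)$ for $p\in\Pi_k$. The weight $\omega_l$ has sign $(-1)^l=T_k(z_l/\rho)$, so $\sum_l|\omega_l|=T_k(1/\rho)=K$.

Take sets $\mathcal C_0,\ldots,\mathcal C_k$ from Lemma A1 with $\epsilon=\rho-\rho^2$. In $\mathbb R\times\mathbb R^N$ put $a_1=(1,0)$ and

$$a_{l,b}=\big(z_l,\ (1-z_l^2)^{1/2}N^{-1/2}b\big),\qquad c_{l,b}=\omega_l/\#\mathcal C_l\qquad(b\in\mathcal C_l).$$

These are unit vectors. Their inner products with $a_1$ are at most $\rho$ in absolute value, and those with each other are at most $\rho^2+\epsilon=\rho$.

Fix $x=(x_1,x')$. By $k$-wise uniformity, the average of $\langle a_{l,b},x\rangle^k$ over $\mathcal C_l$ equals $F(z_l)$, where

$$F(z)=E_b\big\{zx_1+(1-z^2)^{1/2}N^{-1/2}\langle b,x'\rangle\big\}^k$$

and $b$ is uniform on all sign vectors. The odd moments of $\langle b,x'\rangle$ vanish, so $F\in\Pi_k$. Also $F(1)=x_1^k$. It follows that $a_1^{\otimes k}=\sum_{l,b}c_{l,b}a_{l,b}^{\otimes k}$, and hence $Q=0$. This uses a fixed number $D_0(k,\rho)$ of predictors. Any further predictors are taken to be independent and inactive.

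*Construction for (b).* Let $X_1=U_1$ and $X_e=\rho U_1+(1-\rho^2)^{1/2}U_e$, and put $c_e=\rho^{-k}/(D-1)$. The correlations are $\rho$ and $\rho^2$. The generating function shows that

$$E\{\phi_{ek}(X_e)\mid U_1\}=\rho^k\phi_{1k}(X_1).$$

The $X_e$ with $e\ge2$ are conditionally independent given $U_1$. Hence $E(Q^2)\le C\rho^{-2k}/(D-1)$, and $nE(Q^2)\to0$. ∎

### Proof of Theorem 4

Mehler's formula, $E\{h_j(X_e)\mid X_d\}=\rho_{de}^jh_j(X_d)$, gives

$$b_{dj}=E\{Yh_j(X_d)\}=\theta_{dj}+\sum_{e\ne d}\rho_{de}^j\theta_{ej}.\tag{A3}$$

Suppose that $\|g\|+\|g\|_\rho>2R$. Let $\|\cdot\|_{\rho,J}$ denote the norm restricted to $j\le J$. Choose $J$ and $\gamma>0$ with $\|g\|+\|g\|_{\rho,J}\ge2R+2\gamma$. By (A3) and the triangle inequality,

$$\|b_d-\theta_d\|_{\rho,J}\le\sum_{e\ne d}\|m_e\|\le R-\|m_d\|.$$

Thus $\|b_d\|_{\rho,J}\le R$ if $m_d=0$, and $\|b_d\|_{\rho,J}\ge R+2\gamma$ if $m_d=g$.

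Hölder's inequality gives $\|Yh_j(X_d)\|_{3/2}\le(R+\sigma)\|h_j\|_6$. Apply (F3) with $a=1/2$ and $q=3\ell=o(n)$. It shows that all $b_{dj}$ with $j\le J$ are estimated with uniformly vanishing error. Selecting $d$ when $\|\hat b_d\|_{\rho,J}>R+\gamma$ proves sufficiency.

Conversely, suppose that $\|g\|+\|g\|_\rho\le2R$. Put $\tilde g=\sum_j\rho^{-j}g_jh_j$ and $\lambda=(\|g\|+\|\tilde g\|)/(2\|\tilde g\|)$. Use the Gaussian case of the design in the preceding construction for (b), and compare

$$m_1=0,\quad m_e=\frac{\lambda\tilde g}{D-1};\qquad\qquad m_1=g,\quad m_e=-\frac{(1-\lambda)\tilde g}{D-1}.$$

Both models have $\sum_d\|m_d\|=(\|g\|+\|\tilde g\|)/2\le R$. Since $E\{\tilde g(X_e)\mid X_1\}=g(X_1)$, their regression functions differ in mean square by at most $\|\tilde g\|^2/(D-1)$. The divergence is therefore $O(n/D)\to0$. ∎

### Proof of Theorem 5

Here $c$ denotes an absolute constant. Apply (F3) with $a=1$ and $q=3\ell$. With probability at least $1-1/n$,

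$$\max_d|\hat b_{dj}-b_{dj}|\le c(V\ell/n)^{1/2},\qquad\max_{d\ne e}|\hat\rho_{de}-\rho_{de}|\le c(\ell/n)^{1/2}.$$

We have $|b_{dj}|\le V^{1/2}$ and $s\rho^j\le1/4$. So (A3) gives $\|\theta_{\cdot j}\|_\infty\le4V^{1/2}/3$. Also $|\hat\rho_{de}^{\,j}-\rho_{de}^j|\le j\rho^{j-1}|\hat\rho_{de}-\rho_{de}|$. Hence

$$\|\hat b_j-G_j\theta_{\cdot j}\|_\infty\le c(1+4sj\rho^{j-1}/3)(V\ell/n)^{1/2}\le t$$

for a suitable absolute $C$. Lemma A4 with $\tau=\rho^j$ completes the proof. ∎

### Proof of Corollary 1

Part (a) follows from Theorem 1(b) with Gaussian $U$.

For the upper bounds, choose $j\asymp\log s$ with $4sj\rho^{j-1}\le1$, odd in (b) and even in (c). By Theorem 5, the active set is recovered by thresholding once $n/\ell$ exceeds a constant multiple of $V/g_j^2$.

For the sine, $g_j^2=e^{-1}/j!$ for odd $j$, and $V=O(s^2)$. This gives the upper bound in (b).

For the absolute value, Gaussian integration by parts gives $|g_j|=(2/\pi)^{1/2}(j-3)!!/(j!)^{1/2}\asymp j^{-5/4}$ for even $j$. Moreover,

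$$E\{X_e^2h_j(X_d)^2\}\le E\{(1+X_d^2)h_j(X_d)^2\}=2j+2.$$

Thus $V=O(s^2j)$. Since $\ell=O(\log s)$ at the relevant sample size, (c) follows.

For the lower bound in (b), use Theorem 1(b) with Gaussian $U$ and $k=\lfloor\log s/\log\{c_0\rho^{-2}\log(e/\rho)\}\rfloor$. In the models with active sets $S$ and $S'$, the Hermite terms of degree at most $k$ cancel. The regression functions therefore differ in mean square by at most $4s^2\sum_{j>k}g_j^2\le4s^2/k!$. Success probability $3/4$ under both models requires total variation distance at least $1/2$. Pinsker's inequality then gives $n\ge\sigma^2k!/(4s^2)$, and the logarithm of this bound is of order $\log s\log\log s$. ∎

### Proof of Proposition 1

Let $\mathcal P$ be the orthogonal projection in $L_2(W,Z)$ onto functions of the form $\sum_{j\ge k}c_j(W)h_j(Z_d)$. Conditionally on $W$, expand $u_e(W_e+Z_e)$ in Hermite polynomials of $Z_e$. Mehler's formula gives $\|\mathcal Pu_e\|_2\le\rho^k\|u_e\|_X$ for $e\ne d$. Hence

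$$\|\mathcal Pu_d\|_2\le\Big\|\sum_eu_e\Big\|_X+\rho^k\sum_{e\ne d}\|u_e\|_X.$$

Given $W$, the mean square of $\mathcal Pu_d$ is the squared distance from $u_d$ to $\Pi_{k-1}$ under $N(W_d,1)$. That density exceeds $1/25$ on $[-1,1]$, so $\|\mathcal Pu_d\|_2\ge\Delta_k(u_d)/5$. ∎
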